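\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\barF}{\overline{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eop}{\hfill$\square$\medskip}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title[The Mean Residual Life]{An Adaptive Asymptotic Expansion of the Mean Residual Life}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\sc Abstract.}
Bradley and Gupta expanded the mean residual life in terms of the reciprocal $s$ of the failure rate and its derivatives, and suggested that their class of distributions might be the largest admitting such an expansion. We give a necessary and sufficient condition for their expansion, correct their theorem, and construct one sequence of approximations that works on a strictly larger class. Suppose that $s'$ has a finite limit less than $1$ and that every $s^{k-1}s^{(k)}$ is bounded. Then this sequence matches the accuracy of every formula $s\Phi(s',ss'',\dots,s^{d-1}s^{(d)})$ with $\Phi$ smooth near the limit point, up to an arbitrarily high power of the rate of convergence of $s'$ and an arbitrarily small loss in the exponent. The number of terms this guarantee requires is determined exactly. If the failure rate lies in a Hardy field and some moment of order greater than $1$ is finite, the approximations are ultimately the convergents of an explicit continued fraction, which either terminates or yields an asymptotic expansion.

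\section{Introduction and Background}\label{sect:Intro}

Let $X$ be a lifetime with finite mean, survival function $\barF$, and positive continuous failure rate $r$. Its mean residual life at age $t$ is $m(t)=E(X-t\mid X>t)$. Put $s=1/r$ and $R=-\log\barF$. We often use $u=R(t)$ as the independent variable, and write $f[u]$ for the value of $f$ at the corresponding age. Primes denote derivatives in $t$, and
\[
   \Theta=s\frac{d}{dt}=\frac{d}{du}.
\]
Since $e^{-u}m=\int_t^\infty\barF(x)\,dx$, we have $m=o(e^u)$ and
\begin{equation}
   (1-\Theta)m=s,\qquad m=Js,\qquad\text{where}\quad
   Jf[u]=\int_0^\infty e^{-v}f[u+v]\,dv.
\label{DE}
\end{equation}
More generally, integrating $\Theta(e^{-\lambda u}h)$ shows that
\begin{equation}
   (\lambda-\Theta)h=f\ \text{ and }\ e^{-\lambda u}h\to0
   \quad\Longrightarrow\quad
   h[u]=\int_0^\infty e^{-\lambda v}f[u+v]\,dv.
\label{inverse}
\end{equation}
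Limits are taken as $t\to\infty$ unless otherwise stated. The relation $f=o(h)$ means that for each $\delta>0$ we ultimately have $|f|\le\delta|h|$.

The limits of $m$ and $s$ were compared by Calabria and Pulcini (1987), and Chaubey and Sen (1999) added a correction term for nondecreasing failure rates. The main theorem of Bradley and Gupta (2003) asserts that
\begin{equation}
   m=S_n+o(\Theta^ns),\qquad S_n=\sum_{k=0}^n\Theta^ks,
\label{BG}
\end{equation}
provided that $s$ is of class $C^{n+1}$ and
\begin{equation}
   s\barF\to0,\qquad ss^{(k+1)}=o(s^{(k)})\quad(0\le k\le n).
\label{BGhyp}
\end{equation}
They suggested that a larger class could perhaps not be expected when the terms involve only the failure rate and its derivatives. They also gave conditions for $m\sim s/(1-s')$. Gupta and Bradley (2003) expanded $m$ in Gaussian probability functions for certain failure rates that increase without bound. More recently, Goldstein and Wachter (2026) showed that $(1-s')m\ge s$ when $s$ is convex, and found an integral for the difference. For tail integrals in general, there are the transformations of Levin and Sidi (1981), designed for integrands that satisfy suitable linear differential equations, and the iterated bounds of Zlatanov (2024), which require a sign condition at each step.

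In this paper we first determine exactly when~(\ref{BG}) holds (\S\ref{sect:Limit}). For $n\ge1$ it forces $s'\to0$ and an ultimately monotone failure rate, and for $n\ge2$ it does not follow from~(\ref{BGhyp}). We then define approximations $A_n$ that depend only on $s,\dots,s^{(2n-1)}$ at the given age (\S\ref{sect:Asym}). Our main result, Theorem~\ref{Thm:Main}, assumes that $s'$ has a finite limit $\gamma<1$ and that each $s^{k-1}s^{(k)}$ is bounded. It says that if $s'-\gamma=O(\e)$ and some smooth unit-free formula in $d$ derivatives has relative error $O(\eta)$, with $\e$ and $\eta$ nonincreasing, then $A_n$ has relative error $O((\eta+\e^K)^{1-\delta})$ for every $\delta\in(0,1)$ once $n\ge\binom{K+d-1}{d}$. The competing formula may be nonlinear and may be chosen to suit the distribution. In this setting we can therefore identify the largest class on which such formulas achieve every power of $\e$, and the single sequence $A_n$ serves all of it. For failure rates in a Hardy field with $R(1-s')\to\infty$, we compute $A_n$ and the leading term of its error (\S\ref{sect:CF}). A modification of $A_n$ also converges at a fixed age under a uniform analyticity condition (\S\ref{sect:Conv}).

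Several of the tools are borrowed. The change of variable $u=R(t)$ is standard; see, for example, Goldstein, Cassidy and Wachter (2021). The criterion in \S\ref{sect:Limit} is an application of Karamata's theory. The idea of imitating an unknown linear rule by minimizing a residual under a norm constraint comes from the work of Juditsky and Nemirovski (2009) on denoising. The proof of Theorem~\ref{Thm:Main} adapts the linearization of Carleman (1932). The algebra of \S\ref{sect:CF} is that of Rutishauser (1954) and Wynn (1960), and the first term there is Hardy's (1910) rule for asymptotic integration. Asymptotic integration in Hardy fields is itself classical. To our knowledge, the comparison with arbitrary nonlinear formulas, its sharp index, and the resulting description of the largest class are new.

\section{Limiting Behaviour}\label{sect:Limit}

By~(\ref{DE}), the remainder in~(\ref{BG}) is $m-S_n=\Theta^{n+1}m$. Its size is governed by the last term retained.

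\begin{Thm}\label{Thm:Exact}
Let $n\ge0$, and let $s$ be ultimately of class $C^n$. Then~\textup{(\ref{BG})} holds if and only if $\Theta^ns$ is either ultimately zero, or ultimately free of zeros with
\begin{equation}
   \lim_{u\to\infty}\frac{\Theta^ns[u+v]}{\Theta^ns[u]}=1
   \qquad\text{for every real }v.
\label{slow}
\end{equation}
If~\textup{(\ref{BG})} holds for some $n\ge1$, then it holds for all smaller $n$, we have $s'\to0$, and $r$ is ultimately monotone.
\end{Thm}

\noindent{\bf Proof.}
Put $f=\Theta^nm$. Since $\Theta^ns=f-\Theta f$, relation~(\ref{BG}) is equivalent to $\Theta f=o(f)$. If this holds, Gronwall's inequality shows that $f$ is ultimately zero or ultimately free of zeros. In the second case $\Theta\log|f|\to0$, so $f[u+v]/f[u]\to1$ locally uniformly in $v$. As $\Theta^ns\sim f$, we obtain~(\ref{slow}).

Conversely, (\ref{slow}) says that $|\Theta^ns|$ is a slowly varying function of $e^u$. Potter's bound (Bingham, Goldie and Teugels 1987, Theorem 1.5.6) gives
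\[
   |\Theta^ns[u+v]|\le2e^{v/2}|\Theta^ns[u]|
\]
for all large $u$ and all $v\ge0$. This is also true if $\Theta^ns$ is ultimately zero. By integration, $\Theta^ks=O(e^{u/2})$ for $k\le n$. Hence $f=m-\sum_{k<n}\Theta^ks=o(e^u)$, and~(\ref{inverse}) gives $f=J\Theta^ns$. Dominated convergence now yields $f-\Theta^ns=o(\Theta^ns)$, which is~(\ref{BG}).

Finally, suppose that $n\ge1$ and $\Theta f=o(f)$, and put $h=\Theta^{n-1}m$. We claim that $f=\Theta h=o(h)$. We may assume that $f$ is ultimately free of zeros, so that $h$ is ultimately monotone and of one sign. For fixed $v>0$, both numbers $|h[u\pm v]-h[u]|$ are asymptotic to $v|f[u]|$, and one of them is at most $|h[u]|$. Thus $\limsup|f/h|\le1/v$, which proves the claim. So~(\ref{BG}) descends to all lower orders. Orders $0$ and $1$ give $ss'=\Theta s=O(\Theta m)=o(s)$, and show that $\Theta s$ is ultimately zero or of one sign.
\eop

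We close this section by showing that~(\ref{BGhyp}) is not sufficient. A positive continuous function $s[u]$ with $\int_0^\infty s[u]\,du=\infty$ defines a life distribution through $t=\int_0^us[v]\,dv$. Take
\begin{equation}
   s=u+e^{-u},\qquad\text{so that}\qquad m=u+1+\tfrac12e^{-u}.
\label{counter}
\end{equation}
Since $d/dt=s^{-1}\Theta$, induction gives $s^{(k)}=C_ku^{1-2k}+O(e^{-u})$, with an error that remains $O(e^{-u})$ under repeated application of $\Theta$. Here $C_0=1$ and $C_{k+1}=(1-2k)C_k\ne0$. Therefore $ss^{(k+1)}/s^{(k)}\sim(1-2k)/u$, and~(\ref{BGhyp}) holds for every $n$. Yet for $n\ge2$,
\[
   \Theta^ns=(-1)^ne^{-u},\qquad m-S_n=-\tfrac12\Theta^ns.
\]
The proof of Bradley and Gupta adds $o$-estimates for the separate monomials of $\Theta^ks$, and in this example those monomials cancel.

\section{Asymptotic Expansion}\label{sect:Asym}

Theorem~\ref{Thm:Exact} shows that the sums $S_n$ cannot provide an expansion for Pareto-type tails or for oscillating failure rates. We therefore allow other coefficients, and let the derivatives of $s$ select them.

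Fix an age $t$. For a polynomial $c(x)=\sum_jc_jx^j$, put
\[
   \|c\|=\sum_j|c_j|,\qquad L(c)=\sum_jc_j\Theta^js(t),\qquad p_c(x)=1-(1-x)c(x).
\]
Polynomials in $\Theta$ are always applied with their coefficients held fixed. By~(\ref{DE}), the error of $L(c)$ is $m-L(c)=p_c(\Theta)m$. This is unknown, but the residual
\[
   \rho_n(c)=\max_{0\le i<n}|L(x^ip_c)|
\]
can be computed from $s(t),\dots,s^{(2n-1)}(t)$ when $\deg c<n$. Let $\kappa=1/(1-s'(t))$ if $0<s'(t)<1$, and $\kappa=1$ otherwise. For $n\ge1$, call a real polynomial $c$ {\em admissible} if $\deg c<n$ and $\|c\|\le B_n=(6\kappa)^n$. Define
\begin{equation}
   A_n(t)=L(\hat c),\quad\text{where $\hat c$ minimizes $\rho_n$ among admissible polynomials.}
\label{Adef}
\end{equation}
Finding $\hat c$ is a linear programme, and our results hold for any choice of minimizer. The proposed expansion is $A_1+(A_2-A_1)+\cdots$.

Every polynomial $p=\sum_{i\le n}p_ix^i$ with $p(1)=1$ equals $p_c$ for
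\begin{equation}
   c=\frac{1-p}{1-x}=\sum_ip_i\frac{1-x^i}{1-x},\qquad\text{and}\qquad\|c\|\le n\|p\|.
\label{cnorm}
\end{equation}
The following bound needs no assumption on limiting behaviour.

\begin{Lem}\label{Lem:Compare}
Let $s$ be of class $C^{2n-1}$ near $t$, and let $c$ be admissible at $t$. Then, at that age,
\[
   |A_n-L(c)|\le2B_n\rho_n(c),\qquad
   |m-A_n|\le5B_n\max_{0\le i\le n}|\Theta^ip_c(\Theta)m|.
\]
\end{Lem}

\noindent{\bf Proof.}
Applying $L$ to the identity $\hat c-c=\hat c\,p_c-c\,p_{\hat c}$ gives
\[
   |A_n-L(c)|\le\|\hat c\|\rho_n(c)+\|c\|\rho_n(\hat c)\le2B_n\rho_n(c).
\]
The second inequality follows from $L(x^ip_c)=(\Theta^i-\Theta^{i+1})p_c(\Theta)m$, $m-L(c)=p_c(\Theta)m$ and $B_n\ge1$.
\eop

In example~(\ref{counter}), the choice $p_c=x^2(x+1)/2$ shows that $A_n=m$ for all $n\ge3$. The lemma also recovers the accuracy of~(\ref{BG}), at the cost of roughly twice as many derivatives.

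\begin{Cor}\label{Cor:BG}
If $n\ge1$, $s$ is ultimately of class $C^{2n-1}$, and~\textup{(\ref{BG})} holds at order $2n-1$, then $m-A_n=O(\Theta^ns)=o(\Theta^{n-1}s)$.
\end{Cor}

\noindent{\bf Proof.}
By Theorem~\ref{Thm:Exact} and its proof, $B_n$ is bounded and $\Theta^{j+1}m=o(\Theta^jm)$ for $j<2n$. Take $p_c=x^n$ in Lemma~\ref{Lem:Compare}.
\eop

We turn to nonlinear formulas. The quantities $\sigma_k=s^{k-1}s^{(k)}$, $k\ge1$, do not depend on the unit of time. A formula for $m$ in terms of $s,\dots,s^{(d)}$ that respects changes of unit must have the form $s\Phi(\sigma_1,\dots,\sigma_d)$, as do $S_d$ and $s/(1-s')$. We shall assume the following smooth version of the von Mises condition:
\begin{equation}
\begin{gathered}
   s\text{ is ultimately of class }C^\infty,\qquad s'\to\gamma\in(-\infty,1),\\
   \sigma_k=O(1)\quad\text{for each }k\ge1.
\end{gathered}
\label{V}
\end{equation}
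If~(\ref{BGhyp}) holds for all $n$, then~(\ref{V}) holds with $\gamma=0$. Our arguments use only $u\to\infty$, so they also apply at a finite endpoint of the support, where $\gamma$ may be negative.

For a nonnegative nonincreasing function $\omega$, let $\cO(\omega)$ be the set of ultimately smooth complex functions $f$ such that $\Theta^jf=O(\omega)$ for every $j\ge0$. It is an ideal of the ring $\cO(1)$. Put $y_j=\Theta^j(s'-\gamma)$. The identity
\begin{equation}
   \Theta\sigma_k=(k-1)\sigma_1\sigma_k+\sigma_{k+1}
\label{sigma}
\end{equation}
shows that $(y_0,\dots,y_{d-1})$ and $(\sigma_1,\dots,\sigma_d)$ are polynomial functions of each other, with the origin corresponding to $(\gamma,0,\dots,0)$. Under~(\ref{V}) we therefore have $s'\in\cO(1)$. Since $\Theta(sf)=s(\Theta+s')f$, the set $s\cO(\omega)$ is then closed under $\Theta$.

\begin{Lem}\label{Lem:Tools}
Assume~\textup{(\ref{V})}, and let $\omega\ge0$ be nonincreasing.
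\begin{enumerate}
\item[(i)] The ratio $\mu=m/s$ belongs to $\cO(1)$.
\item[(ii)] If $f\in\cO(1)$ and $f=O(\omega)$, then $f\in\cO(\omega^{1-\delta})$ for $0<\delta<1$.
\item[(iii)] Suppose that $\chi(\Theta)s\in s\cO(\omega)$ for a nonzero real polynomial $\chi$. Then $m-c(\Theta)s\in s\cO(\omega)$ for some real polynomial $c$, and $m-A_n=O(s\omega)$ for every $n\ge\max(1,\deg\chi)$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
Since $\Theta\log s=s'$, for each $\gamma_1>\gamma$ and all large $u$ we have
\begin{equation}
   s[u+v]\le e^{\gamma_1v}s[u],\qquad v\ge0.
\label{growth}
\end{equation}
Hence $\mu$ is bounded. Moreover,~(\ref{DE}) becomes
\begin{equation}
   (1-s'-\Theta)\mu=1,
\label{mu}
\end{equation}
and (i) follows by induction.

For (ii), use the Landau--Kolmogorov inequality for the supremum norm on a half-line (see Schoenberg and Cavaretta 1970):
\[
   \|\Theta^jf\|_\infty\le C_{j,N}\|f\|_\infty^{1-j/N}\|\Theta^Nf\|_\infty^{j/N},\qquad0<j<N.
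\]
Apply it on $[u,\infty)$ with $N>j/\delta$.

For (iii), suppose that $\operatorname{Re}\lambda>\gamma$, $f\in\cO(1)$, and $(\lambda-\Theta)(sf)=sf_1$ with $f_1\in\cO(\omega)$. Then~(\ref{inverse}) and~(\ref{growth}) give $f=O(\omega)$. The equation $\Theta f=(\lambda-s')f-f_1$ now gives $f\in\cO(\omega)$ by induction. We may therefore delete from $\chi$, one at a time, all factors $x-\lambda$ with $\operatorname{Re}\lambda>\gamma$. After normalization there remains a real polynomial $p$ with $p(1)=1$ and $p(\Theta)s\in s\cO(\omega)$, all of whose zeros satisfy $\operatorname{Re}\lambda\le\gamma$. The same argument with $\lambda=1$ and $sf=p(\Theta)m$ shows that $p(\Theta)m\in s\cO(\omega)$. With $c$ as in~(\ref{cnorm}), this is the first assertion.

For each zero $\lambda$ of $p$,
\[
   \Big\|\frac{x-\lambda}{1-\lambda}\Big\|=\frac{1+|\lambda|}{|1-\lambda|}
   \le1+\frac2{1-\gamma}\le3\kappa_\infty,
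\]
where $\kappa_\infty=\max(1,1/(1-\gamma))=\lim\kappa$. The norm is submultiplicative, so $\|c\|\le n(3\kappa_\infty)^n<(6\kappa_\infty)^n$. Thus $c$ is ultimately admissible, and Lemma~\ref{Lem:Compare} applies.
\eop

Part (ii), with $\omega(t)=\sup_{x\ge t}|s'(x)-\gamma|$, shows that every $y_j$ tends to zero. Hence $(\sigma_1,\dots,\sigma_d)\to(\gamma,0,\dots,0)$. We call $s\Phi(\sigma_1,\dots,\sigma_d)$ a {\em smooth formula} if $\Phi$ is real and of class $C^\infty$ near that point. Some regularity is needed to make the comparison meaningful. If $s'$ is strictly monotone, for instance, $m/s$ is automatically a continuous function of $s'$ alone.

\begin{Thm}\label{Thm:Main}
Assume~\textup{(\ref{V})}. Let $d$ and $K$ be positive integers, and let $s\Phi(\sigma_1,\dots,\sigma_d)$ be any smooth formula. Suppose that $\e$ and $\eta$ are nonnegative nonincreasing functions with
\begin{equation}
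   s'-\gamma=O(\e),\qquad\frac ms-\Phi(\sigma_1,\dots,\sigma_d)=O(\eta).
\label{rival}
\end{equation}
Then for every $n\ge\binom{K+d-1}{d}$ and every $\delta\in(0,1)$,
\begin{equation}
   m=A_n+O\big(s\,(\eta+\e^K)^{1-\delta}\big).
\label{main}
\end{equation}
If the left sides in~\textup{(\ref{rival})} belong to $\cO(\e)$ and $\cO(\eta)$ respectively, one may take $\delta=0$. The bound on $n$ cannot be lowered for any $d$ and $K$.
\end{Thm}

\noindent{\bf Proof.}
Write $\Phi(\sigma_1,\dots,\sigma_d)=\Psi(y_0,\dots,y_{d-1})$, where $\Psi$ is smooth near the origin. Both left sides in~(\ref{rival}) lie in $\cO(1)$. By Lemma~\ref{Lem:Tools}(ii), they lie in $\cO(\e^{1-\delta})$ and $\cO(\eta^{1-\delta})$ respectively. It therefore suffices to prove the assertion with $\delta=0$. Put $\omega=\eta+\e^K$. We shall show that the formula forces an approximate nonlinear differential equation for $s'$, and convert it into an approximate linear equation for $s$.

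Let $\cR=\mathbb R[Y_0,Y_1,\dots]$, with the derivation $\partial Y_j=Y_{j+1}$, and let $\cM$ be the ideal generated by the $Y_j$. For $H\in\cR$, let $H(y)\in\cO(1)$ be the function obtained by substituting $y_j$ for $Y_j$. Then $\Theta(H(y))=(\partial H)(y)$, and $H(y)\in\cO(\e^K)$ if $H\in\cM^K$.

Let $G$ be the Taylor polynomial of $\Psi$ of order $K-1$ at the origin. The difference $\Psi-G$ is a finite sum of monomials of degree $K$ multiplied by smooth functions. Hence $\mu-G(y)\in\cO(\omega)$. By~(\ref{mu}), the polynomial
\[
   Q=(1-\gamma-Y_0)G-\partial G-1
\]
satisfies $Q(y)\in\cO(\omega)$. Let $\cI$ be the ideal generated by $\cM^K$ and $Q,\partial Q,\partial^2Q,\dots$. Then $\partial\cI\subseteq\cI$, and $H(y)\in\cO(\omega)$ for all $H\in\cI$. We claim that
\begin{equation}
   \dim_{\mathbb R}\cR/\cI\le\binom{K+d-1}{d}.
\label{dim}
\end{equation}

If $Q(0)\ne0$, then $Q$ is invertible modulo $\cM^K$, and the quotient is zero. Otherwise $G(0)=1/(1-\gamma)$. Write the linear part of $G$ as $\ell(\partial)Y_0$, where $\deg\ell<d$. The linear part of $Q$ is $\Lambda(\partial)Y_0$, with
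\[
   \Lambda(x)=(1-\gamma-x)\ell(x)-\frac1{1-\gamma}.
\]
Whatever the formula may be, $\Lambda(1-\gamma)\ne0$. Thus $\Lambda$ is a nonzero polynomial of degree at most $d$. For $j\ge d$, the relation $\partial^{\,j-\deg\Lambda}Q\in\cI$ expresses $Y_j$, modulo $\cM^2+\cI$, as a linear combination of variables of smaller index. By induction, every $Y_j$ is congruent modulo $\cM^2+\cI$ to a linear form in $Y_0,\dots,Y_{d-1}$. Consequently, every monomial of degree $k$ is congruent modulo $\cM^{k+1}+\cI$ to a form of degree $k$ in these $d$ variables. Apply this successively for $k=1,\dots,K-1$. Since $\cM^K\subseteq\cI$, the monomials of degree less than $K$ in $Y_0,\dots,Y_{d-1}$ span $\cR/\cI$. This proves~(\ref{dim}).

The linear operator $\mathcal D=\partial+\gamma+Y_0$ preserves $\cI$, and
\[
   \Theta\big(sH(y)\big)=s\,(\mathcal DH)(y).
\]
Let $\chi$ be the characteristic polynomial of $\mathcal D$ on $\cR/\cI$, with $\chi=1$ if the quotient is zero. By the Cayley--Hamilton theorem, $\chi(\mathcal D)1\in\cI$, so that
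\begin{equation}
   \chi(\Theta)s\in s\cO(\omega).
\label{linear}
\end{equation}
Lemma~\ref{Lem:Tools}(iii) and~(\ref{dim}) now give~(\ref{main}).

To see that the bound on $n$ is sharp, choose numbers $1=\lambda_1<\dots<\lambda_d<1+1/K$ that are linearly independent over the rationals. Put $z_i=e^{-\lambda_iu}$ and, in multi-index notation,
\[
   s=\exp(z_1+\dots+z_d)=\sum_\alpha\frac{z^\alpha}{\alpha!},
   \qquad\text{so that}\qquad
   m=\sum_\alpha\frac{z^\alpha}{\alpha!\,(1+\alpha\cdot\lambda)}.
\]
Here $y_j=\sum_i(-\lambda_i)^{j+1}z_i$, and~(\ref{V}) holds with $\gamma=0$. By Vandermonde's determinant, $z$ is a linear function of $(y_0,\dots,y_{d-1})$. Hence $m$ is given exactly by a smooth formula, and~(\ref{rival}) holds with $\e=e^{-u}$ and $\eta=0$.

The functional $L$ is integration against the measure $W$ with mass $z^\alpha/\alpha!$ at $-\alpha\cdot\lambda$. Its orthogonal polynomial $p$ of degree $n$ has negative zeros, so the normalization $p(1)=1$ gives $\|p\|=1$. The corresponding $c$ is admissible and $\rho_n(c)=0$. By Lemma~\ref{Lem:Compare}, $A_n=L(c)$. Since $L(cp)=0$,
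\[
   m-A_n=\int\frac{p(x)}{1-x}\,dW(x)=\int\frac{p(x)^2}{1-x}\,dW(x).
\]
Let $0=\theta_0<\theta_1<\cdots$ be the numbers $\alpha\cdot\lambda$. Lagrange interpolation and $p(1)=1$ bound $\sum_{j\le n}p(-\theta_j)^2$ below by a positive constant independent of $u$. Therefore $m-A_n\ge Ce^{-\theta_nu}$ with $C>0$. The $\binom{K+d-1}{d}$ indices with $|\alpha|<K$ give distinct values $\alpha\cdot\lambda<K$. Thus $\theta_n<K$ when $n<\binom{K+d-1}{d}$, and since $s\to1$, (\ref{main}) fails for small $\delta$.
\eop

We can now describe, subject to~(\ref{V}), the largest class on which smooth formulas achieve every order.

\begin{Cor}\label{Cor:Class}
Assume~\textup{(\ref{V})}, and let $s'-\gamma=O(\e)$, where $\e$ decreases to zero. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $K$, some smooth formula equals $m+O(s\e^K)$.
\item[(b)] For every $K$, some nonzero real polynomial $\chi$ satisfies $\chi(\Theta)s=O(s\e^K)$.
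\end{enumerate}
When they hold, for every $K$ we have $m=A_n+O(s\e^K)$ for all sufficiently large $n$.
\end{Cor}

\noindent{\bf Proof.}
If (a) holds, follow the preceding proof with $2K$ in place of $K$, $\eta=\e^{2K}$ and $\delta=1/2$. Then~(\ref{linear}) gives (b). If (b) holds, apply it with $2K$. Lemma~\ref{Lem:Tools}(ii) gives $\chi(\Theta)s\in s\cO(\e^K)$, and part (iii) gives the last assertion. It also gives (a), since $c(\Theta)s/s$ is a polynomial in the $\sigma_k$.
\eop

For an oscillating example, take
\[
   r(t)=1+\frac{\sin t}{1+t}.
\]
Condition~(\ref{V}) holds with $\gamma=0$, but every term $\Theta^ks$ with $k\ge1$ oscillates with amplitude asymptotic to $1/t$. Put $z_l=e^{ilt}/(1+t)$ for $l=-1,0,1$. Let $V_j$ consist of the convergent power series in these three functions that have no terms of degree less than $j$. Then $s\in1+V_1$ and $\Theta z_l=s(il-z_0)z_l$. Hence $\Theta$ preserves $V_j$, and acts modulo $V_{j+1}$ on each monomial of degree $j$ as multiplication by some $il$ with $|l|\le j$. It follows that
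\[
   \chi(x)=\prod_{j=0}^{K-1}\prod_{l=-j}^{j}(x-il)
   \qquad\text{satisfies}\qquad
   \chi(\Theta)s\in V_K\subseteq s\cO(t^{-K}).
\]
By Lemma~\ref{Lem:Tools}(iii), $m=A_n+O(t^{-K})$ whenever $n\ge K^2$.

Condition (b) is not automatic. Let $s=2+\psi(u)/(1+u)$, where $\psi$ is smooth and periodic, $|\psi|\le1$, and infinitely many Fourier coefficients of $\psi$ are nonzero. Then~(\ref{V}) holds with $s'=O(1/u)$, and
\[
   \chi(\Theta)s=2\chi(0)+\frac{\chi(\Theta)\psi}{1+u}+O(u^{-2}).
\]
This is not $O(u^{-2})$ for any $\chi\ne0$.

\section{Continued Fraction Form}\label{sect:CF}

For the usual parametric models, the minimization in~(\ref{Adef}) can be done explicitly at large ages. Put $a_0=0$ and $b_0=s'$, and continue by
\begin{equation}
   a_{k+1}=a_k+\Theta b_k,\qquad b_{k+1}=b_k+\frac{\Theta a_{k+1}}{a_{k+1}}
\label{Toda}
\end{equation}
as long as the division is possible. Define $P_{-1}=0$, $P_0=1$ and $P_{k+1}=(x-b_k)P_k-a_kP_{k-1}$, and set
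\[
   q_k=P_k(1),\qquad h_k=sa_1\cdots a_k,\qquad
   w_k=\frac{h_k}{q_k^2},\qquad T_k=\frac{h_k}{q_kq_{k+1}}.
\]
The next lemma collects the classical identities that we need.

\begin{Lem}\label{Lem:CF}
Suppose that on some interval $s$ is of class $C^{2n+2}$ and $a_1,\dots,a_n,q_1,\dots,q_{n+1}$ have no zeros. Let $c^{(k)}=(1-P_k/q_k)/(1-x)$. Then, on that interval,
\[
   \rho_{n+1}(c^{(n+1)})=0,\qquad L(c^{(n+1)})=\sum_{k=0}^nT_k,
\]
and $(1-\Theta)T_k=w_k-w_{k+1}$ for $0\le k\le n$.
\end{Lem}

\noindent{\bf Proof.}
Let a dot denote $\Theta$ applied to coefficients. We have $\dot P_k=-a_kP_{k-1}$ for $k=0,1$, and inductively
\begin{align*}
   \dot P_{k+1}&=-(a_{k+1}-a_k)P_k
   -a_k\big\{(x-b_k)P_{k-1}+(b_k-b_{k-1})P_{k-1}-a_{k-1}P_{k-2}\big\}\\
   &=-a_{k+1}P_k.
\end{align*}
Since $\Theta L(P)=L(xP)+L(\dot P)$, it follows that
\begin{equation}
   L(x^{i+1}P_k)=\Theta L(x^iP_k)+a_kL(x^iP_{k-1}).
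\label{raise}
\end{equation}
Note also that $\Theta h_k=b_kh_k$, by~(\ref{Toda}).

We claim that $L(x^iP_k)$ equals $0$ for $i<k$ and $h_k$ for $i=k$. This is clear for $k=0$; assume it up to $k$. The recurrence for $P_{k+1}$ and $h_k=a_kh_{k-1}$ give $L(x^iP_{k+1})=0$ for $i<k$. The recurrence and~(\ref{raise}) give $L(x^kP_{k+1})=\Theta h_k-b_kh_k=0$. One more use of~(\ref{raise}) gives $L(x^{k+1}P_{k+1})=a_{k+1}h_k$. The claim follows, and so the residual vanishes.

Next, the identity used in Lemma~\ref{Lem:Compare} reads
\[
   c^{(k+1)}-c^{(k)}=c^{(k+1)}P_k/q_k-c^{(k)}P_{k+1}/q_{k+1}.
\]
The polynomial $c^{(k+1)}$ has degree $k$ and leading coefficient $1/q_{k+1}$. Hence $L(c^{(k+1)})-L(c^{(k)})=T_k$, and $c^{(0)}=0$. Finally, $\Theta q_k=-a_kq_{k-1}$ gives
\[
   \frac{(1-\Theta)T_k}{T_k}
   =1-b_k-a_k\frac{q_{k-1}}{q_k}-a_{k+1}\frac{q_k}{q_{k+1}}
   =\frac{q_{k+1}}{q_k}-a_{k+1}\frac{q_k}{q_{k+1}},
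\]
which is the last assertion.
\eop

A Hardy field is a field of germs of real functions at infinity that is closed under differentiation. Each element is ultimately monotone, and so has a limit in $[-\infty,\infty]$. Each nonzero element is ultimately free of zeros. Hardy fields can be enlarged by exponentials, logarithms of positive elements, and antiderivatives (Rosenlicht 1983). The failure rates of the Weibull, gamma, Gompertz--Makeham, lognormal, Pareto and Burr laws therefore lie in Hardy fields.

\begin{Thm}\label{Thm:Hardy}
Let $r$ belong to a Hardy field. Then $m\sim s/(1-s')$ if and only if
\begin{equation}
   R(t)\big(1-s'(t)\big)\to\infty.
\label{H}
\end{equation}
Suppose that~\textup{(\ref{H})} holds, that $n\ge0$, and that none of $a_1,\dots,a_n$ is ultimately zero. Then $A_{n+1}=T_0+\dots+T_n$ for all large $t$, we have $T_k=o(T_{k-1})$ for $1\le k\le n$, and
\[
   m=\sum_{k=0}^nT_k+o(T_n),\qquad
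   T_n\sim\frac{s}{1-b_n}\prod_{k=1}^n\frac{a_k}{(1-b_{k-1})^2}.
\]
The remainder ultimately equals $Jw_{n+1}$. In particular, it vanishes if $a_{n+1}$ is ultimately zero.
\end{Thm}

\noindent{\bf Proof.}
Put $\beta_k=1-b_k$, and assume~(\ref{H}). We first show that
\begin{equation}
   \beta_k\ge(1+o(1))\beta_{k-1}\quad(1\le k\le n),\qquad
   a_{k+1}=o(\beta_k^2)\quad(0\le k\le n).
\label{order}
\end{equation}
Suppose the first relation is known up to $k$; for $k=0$ this assumes nothing. Then $\tau=\beta_0+\dots+\beta_k$ is positive, $\tau=O(\beta_k)$, and $1/\tau=o(u)$. Also $a_{k+1}=-\Theta\tau$. The function $\zeta=\Theta(1/\tau)=a_{k+1}/\tau^2$ lies in the field and so has a limit. By L'H\^opital's rule, this limit is $\lim1/(u\tau)=0$. This proves the second relation for $k$. If $k<n$, then $|\zeta|$ is ultimately positive and decreasing, and
\[
   \beta_{k+1}=\beta_k-\frac{\Theta\zeta}{\zeta}-2\frac{\Theta\tau}{\tau}
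   \ge\beta_k+2\zeta\tau=(1+o(1))\beta_k.
\]
This completes the induction.

The ratios $\phi_k=q_{k+1}/q_k$ satisfy $\phi_0=\beta_0$ and $\phi_k=\beta_k-a_k/\phi_{k-1}$. By~(\ref{order}) and induction, $\phi_k\sim\beta_k$, so Lemma~\ref{Lem:CF} applies for large $t$. We obtain the stated estimate of $T_n$, as well as
\[
   \frac{T_k}{T_{k-1}}=\frac{a_k}{\phi_{k-1}\phi_k}\to0,\qquad
   \frac{w_{k+1}}{w_k}=\frac{a_{k+1}}{\phi_k^2}\to0.
\]
As $w_0=s$, each $e^{-u}w_k$ is integrable in $u$ at infinity. By Lemma~\ref{Lem:CF}, $e^{-u}T_k$ has a finite limit. If this limit were nonzero, $\phi_k=w_k/T_k$ would be integrable, whereas $u\phi_k\to\infty$. So~(\ref{inverse}) gives $T_k=Jw_k-Jw_{k+1}$, and summing yields $m-\sum_{k\le n}T_k=Jw_{n+1}$. Since $w_n$ is ultimately of one sign, $Jw_{n+1}=o(Jw_n)$. Hence $T_n\sim Jw_n$, and the remainder is $o(T_n)$.

To identify $A_{n+1}$, write the recurrence as
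\[
   \frac{P_{k+1}}{q_{k+1}}=\frac{x-b_k}{\phi_k}\,\frac{P_k}{q_k}
   -\frac{a_k}{\phi_{k-1}\phi_k}\,\frac{P_{k-1}}{q_{k-1}},
\]
omitting the last term when $k=0$. We have $\|x-b_k\|\le2+\beta_k$ and $1/\beta_k\le(1+o(1))\kappa$. Therefore $\|P_k/q_k\|\le((3+o(1))\kappa)^k$ for $k\le n+1$. By~(\ref{cnorm}), $c^{(n+1)}$ is ultimately admissible for $A_{n+1}$. Its residual is zero, so Lemma~\ref{Lem:Compare} gives $A_{n+1}=L(c^{(n+1)})$.

Conversely, suppose that $m\sim T_0=s/\beta_0$. Then $\beta_0$ is ultimately positive, and $e^{-u}T_0$ and $e^{-u}m$ both tend to zero. The ratio of their derivatives is $1-\Theta(1/\beta_0)$, which has a limit. By L'H\^opital's rule that limit is $1$. Hence $1/\beta_0=o(u)$, which is~(\ref{H}).
\eop

In a Hardy field, (\ref{H}) holds whenever $EX^p<\infty$ for some $p>1$. Indeed, $\lim s'>1/p$ would give $r\le p/t$ and $\barF\ge Ct^{-p}$ for large $t$, making that moment infinite.

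By the usual formula for the difference of consecutive convergents, the sums $T_0+\dots+T_n$ are the convergents of
\[
   \cfrac{s}{1-b_0-\cfrac{a_1}{1-b_1-\cdots}}
   =\cfrac{s}{1-s'-\cfrac{ss''}{1-2s'-ss'''/s''-\cdots}}\,.
\]

For the log-logistic law $\barF=1/(1+t^{1/\gamma})$ with $0<\gamma<1$, we have $s'=\gamma-(1-\gamma)/(e^u-1)$, and~(\ref{BG}) fails at every order. Here~(\ref{Toda}) gives
\[
   b_k=\gamma-k-\frac{2k+1-\gamma}{e^u-1},\qquad
   a_k=\frac{k(k-\gamma)e^u}{(e^u-1)^2},
\]
and therefore
\[
   m-A_n\sim\frac{n!\,s\,\barF^{\,n}}{(1-\gamma)(2-\gamma)\cdots(n+1-\gamma)}.
\]

There can be a gain even when~(\ref{BG}) holds. For the standard lognormal law, $s'\sim1/\log t\sim(2u)^{-1/2}$. In a Hardy field, L'H\^opital's rule allows such relations to be differentiated. We find $b_k\sim(2u)^{-1/2}$, $a_k\sim-k(2u)^{-3/2}$ and $\Theta^ks\sim s(2u)^{-k/2}$ for $k\ge1$. Thus, from the same $2n-1$ derivatives,
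\[
   m-A_n\sim\frac{(-1)^nn!\,s}{(\log t)^{3n}},\qquad\text{whereas}\qquad
   m-S_{2n-1}\sim\frac{s}{(\log t)^{2n}}.
\]

\section{Convergence}\label{sect:Conv}

We do not claim that $A_n(t)$ converges as $n\to\infty$. Under an analyticity condition, however, a safeguard secures convergence while preserving Theorem~\ref{Thm:Main}. It uses Newton interpolation of $1/(1-x)$, the device behind the classical factorial series (N\"orlund 1926).

Fix $t$, and let $\lambda=s'(t)$ if $s'(t)<1$, and $\lambda=0$ otherwise. Put $\nu_j=j\log(j+1)$ and
\[
   \Pi_n(x)=\prod_{j=1}^{n-1}\Big(1+\frac{x}{\nu_j}\Big),\qquad
   p(x)=\frac{(x-\lambda)\Pi_n(x)}{(1-\lambda)\Pi_n(1)},\qquad
   N_n=L\Big(\frac{1-p}{1-x}\Big).
\]
Let $A_n^*=A_n$ if $|A_n-N_n|\le s/n$, and $A_n^*=N_n$ otherwise. Like $A_n$, this depends only on $s(t),\dots,s^{(2n-1)}(t)$.

\begin{Thm}\label{Thm:Conv}
\textup{(i)} If~\textup{(\ref{V})} holds, then for each $n$ we have $A_n^*=A_n$ for all large $t$.

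\textup{(ii)} If $s$ is smooth and there is a constant $C$ such that $|\Theta^ks|\le C^kk!\,s$ on $[t,\infty)$ for all $k$, then $A_n^*(t)\to m(t)$ as $n\to\infty$.
\end{Thm}

\noindent{\bf Proof.}
Under~(\ref{V}), dominated convergence and~(\ref{growth}) give $\mu\to1/(1-\gamma)$. By Lemma~\ref{Lem:Tools}(ii), $\Theta^j\mu\to0$ for $j\ge1$, and so $\Theta^jm/s\to\gamma^j/(1-\gamma)$. As $\lambda\to\gamma$, we get $m-N_n=p(\Theta)m=o(s)$. Theorem~\ref{Thm:Main}, with $d=K=1$ and $\Phi=1/(1-\gamma)$, gives $m-A_n=o(s)$. This proves (i).

For (ii), it suffices to show that $N_n\to m$. Each $e^{-u}\Theta^ks$ is integrable and has an integrable derivative, so it tends to zero. Hence $\Theta^km=o(e^u)$, and~(\ref{inverse}) gives $|\Theta^km|=|J\Theta^ks|\le C^kk!\,m$. With $\lambda$ fixed, $f=(\Theta-\lambda)m$ therefore satisfies $|\Theta^{2k}f|\le C_1^{2k+1}(2k+1)!\,m$ on $[t,\infty)$, for some constant $C_1$. By Taylor's formula,
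\[
   (1+\Theta/\nu)f[u]=f[u+1/\nu]-\nu^{-2}\int_0^1(1-v)\,\Theta^2f[u+v/\nu]\,dv.
\]
Apply this to each factor of $\Pi_n(\Theta)$ and multiply out. With $\tau_n=\sum_{j<n}1/\nu_j$, we obtain
\[
   |\Pi_n(\Theta)f[u]|\le\sum_{k\ge0}E_k\sup_{0\le v\le\tau_n}|\Theta^{2k}f[u+v]|,
\]
where $E_k$ is the $k$th elementary symmetric function of $\nu_1^{-2},\nu_2^{-2},\dots$. Euler's product for the sine gives
\[
   E_k\le\frac{\pi^{2k}}{(2k+1)!}\prod_{j=1}^k\frac1{\log^2(j+1)}.
\]
Thus $\sum_kE_kC_1^{2k+1}(2k+1)!$ converges. Since $\tau_n\to\infty$ and $m[u+v]=o(e^v)$ as $v\to\infty$, it follows that $\Pi_n(\Theta)f[u]=o(e^{\tau_n})$. On the other hand, $\Pi_n(1)\ge\exp(\tau_n-\sum_j\nu_j^{-2})$. Hence $m-N_n=p(\Theta)m\to0$.
\eop

Part (ii) does not require $s'$ to have a limit. For example, it applies at every age to any positive, periodic, real analytic failure rate, because $s$ is then a positive, periodic, real analytic function of $u$.

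\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). {\em Regular Variation}. Cambridge University Press.
\item Bradley, D. M. and Gupta, R. C. (2003). Limiting behaviour of the mean residual life. {\em Ann. Inst. Statist. Math.} {\bf 55}, 217--226.
\item Calabria, R. and Pulcini, G. (1987). On the asymptotic behaviour of the mean residual life function. {\em Reliability Engineering} {\bf 19}, 165--170.
\item Carleman, T. (1932). Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires. {\em Acta Math.} {\bf 59}, 63--87.
\item Chaubey, Y. P. and Sen, P. K. (1999). On smooth estimation of mean residual life. {\em J. Statist. Plann. Inference} {\bf 75}, 223--236.
\item Goldstein, J. R., Cassidy, T. and Wachter, K. W. (2021). Vaccinating the oldest against COVID-19 saves both the most lives and most years of life. {\em Proc. Natl. Acad. Sci. USA} {\bf 118}, e2026322118.
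\item Goldstein, J. R. and Wachter, K. W. (2026). Can AI do formal demography? Why vaccinating the oldest saves both the most lives and the most years of life. arXiv:2611.03500.
\item Gupta, R. C. and Bradley, D. M. (2003). Representing the mean residual life in terms of the failure rate. {\em Math. Comput. Modelling} {\bf 37}, 1271--1280. arXiv:math/0411297.
\item Hardy, G. H. (1910). {\em Orders of Infinity}. Cambridge University Press.
\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. {\em Appl. Comput. Harmon. Anal.} {\bf 27}, 157--179.
\item Levin, D. and Sidi, A. (1981). Two new classes of nonlinear transformations for accelerating the convergence of infinite integrals and series. {\em Appl. Math. Comput.} {\bf 9}, 175--215.
\item N\"orlund, N. E. (1926). {\em Le\c cons sur les s\'eries d'interpolation}. Gauthier-Villars.
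\item Rosenlicht, M. (1983). Hardy fields. {\em J. Math. Anal. Appl.} {\bf 93}, 297--311.
\item Rutishauser, H. (1954). Ein infinitesimales Analogon zum Quotienten-Differenzen-Algorithmus. {\em Arch. Math.} {\bf 5}, 132--137.
\item Schoenberg, I. J. and Cavaretta, A. (1970). Solution of Landau's problem concerning higher derivatives on the halfline. MRC Technical Summary Report 1050, University of Wisconsin.
\item Wynn, P. (1960). Confluent forms of certain non-linear algorithms. {\em Arch. Math.} {\bf 11}, 223--236.
\item Zlatanov, N. (2024). A method for bounding tail probabilities. arXiv:2402.13662.
\end{list}
}

\end{document}
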